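\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib,enumitem,times}
\setenumerate{noitemsep,topsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Generalized Topic Modeling Beyond Linear Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized topic modeling, a topic is an arbitrary distribution over paragraphs, and one wants to predict topics without estimating these distributions. Efficient algorithms for many topics have required a predictor that is linear in features fixed in advance. We show that the features can be learned from unlabeled documents of two paragraphs, drawn independently given the topic mixture.

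Suppose that each of $k$ topics obeys an unknown linear constraint and has some paragraphs that violate the constraints of all other topics. Then our algorithm runs in time polynomial in $k$ and the other parameters. If the topic posterior is instead a multinomial logistic model, or the topics are pairwise separable with a margin, it runs in quasi-polynomial time. Both bounds are dimension-free and hold for any kernel. In contrast, a linear predictor over any fixed kernel can require norm exponential in $k$. As consequences, we obtain polynomial-time algorithms for clustering $k$ subspaces from pairs of points, and for low-noise mixtures of $k$ linear regressions with unknown log-concave covariates from two examples per task.
\end{abstract}

\section{Introduction}

Provable topic modeling began with bags of words. If each topic has an \emph{anchor word} that no other topic uses, documents of two words suffice to learn the model in polynomial time \citep{agm}. \citet{bh} proposed replacing words by paragraphs. A distribution over paragraphs is too complicated to estimate, so they asked only for a topic predictor, much as a support vector machine classifies without modeling its inputs. They found such a predictor when the topic proportions are linear functions of the features, possibly passed through a strictly increasing link. They asked whether kernels can be used and whether the sample size can be independent of the dimension. They also noted that their method does not reach the very short documents allowed by the classical theory.

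Linearity is a strong requirement. It asks for a linear function that equals $1$ on one topic and $0$ on all the others, whereas a supervised learner only needs the topics to be separated. Can the unsupervised problem be solved under assumptions like those of supervised learning?

For two classes, work on co-training gives a positive answer \citep{bm98,bb10,bm17}. Less is known for many topics. Mixtures of arbitrary distributions can be identified from pairs under an anchor-like condition \citep{vs19,rvs20}, but those results give no polynomial bounds in high dimension. Canonical correlation analysis (CCA) and tensor methods are efficient when the topic means are robustly linearly independent in a given feature space \citep{ckls09,aghkt14,sadx14}. In our setting this can fail exponentially badly for every fixed feature space (Section~\ref{sec:lower}). Contrastive learning finds suitable features provided that one can minimize a nonconvex loss over a rich class of functions \citep{tkh21,hwgm21}.

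We give an efficient algorithm that finds the features. It runs CCA between the two paragraphs, multiplies the $k$ resulting features by the original ones, and repeats. Let $\gamma\le 1/k$ be a lower bound on the eigenvalues of the topic co-occurrence matrix, and let $M$ bound the norms of the unknown linear functions. We prove two main results.
\begin{enumerate}
\item If each topic lies on a face of the convex hull of the paragraphs, and an $\alpha$ fraction of it stays away from the other topics' faces, we learn a predictor of error $\epsilon$ in time $\mathrm{poly}(M/(\alpha\gamma\epsilon))$ (Theorem~\ref{thm:faces}). This covers anchor-word models as well as unions of subspaces.
\item If the posterior is logistic, or the topics are pairwise separable with margin $1/M$, we learn the posterior up to a well-conditioned linear map in time $(\gamma\epsilon)^{-O(\log^4M)}$. Nearly pure paragraphs then determine the map (Theorem~\ref{thm:logistic}).
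\end{enumerate}
Neither result needs pure documents. To our knowledge, no running time subexponential in $k$ was known under either set of assumptions when $M=\mathrm{poly}(k)$. In one respect we assume more than Blum and Haghtalab: our paragraphs are independent draws from the document's mixture of topics. Section~\ref{sec:correlated} allows a limited amount of correlation.

The analysis borrows from multicalibration \citep{hkrr18}. Its low-degree form, and the second-moment inequality in Lemma~\ref{lem:anchors}, were developed for labeled data by \citet{gksz22}. Our observation is that low-degree calibration is preserved by an unknown linear change of the label coordinates. It can therefore be achieved without labels, and we show that it is enough to expose the topics. Building polynomial features layer by layer goes back at least to \citet{lss13}. The second theorem uses the polynomials of \citet{newman}. Our last two steps, discarding sparse points and finding extreme ones, follow \citet{bh} and \citet{agm}.

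\section{Preliminaries}\label{sec:model}

Paragraphs are points of a set $\X$ in the unit ball of a separable Hilbert space. The learner accesses them only through inner products, so any bounded kernel may be used. Running times count these inner products and real arithmetic, including eigendecompositions. We write $\bar x=(1,x)$, and the \emph{norm} of the affine function $u\cdot\bar x$ is $\|u\|$.

There are $k\ge2$ topics $\mu_1,\dots,\mu_k$, which are arbitrary distributions on $\X$. A document is generated by drawing mixture weights $w$ from an arbitrary prior, and then drawing $x^1,x^2$ independently from $\sum_iw_i\mu_i$. As usual, we assume that
\[
R=\E[ww^\top]\succeq\gamma I .
\]
The learner knows $k$ and the numerical bounds in our assumptions. Let $\pi=\E w$, let $\Pi=\mathrm{diag}(\pi)$, and let $\mu=\sum_i\pi_i\mu_i$. Then $\pi_i\ge R_{ii}\ge\gamma$, so $k\le1/\gamma$. Expectations involving a single paragraph are over $\mu$ unless marked otherwise. The \emph{posterior} of $x$ is the probability vector $Y(x)$ with $Y_i=\pi_i\,d\mu_i/d\mu$.

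Call a $k\times k$ matrix $A=(a_1,\dots,a_k)$ a \emph{frame} if $A^\top A=\Pi^{-1}R\,\Pi^{-1}$. Frames differ by orthogonal transformations. For any frame, let $\Phi=AY$. Then documents have density
\[
\Phi(x^1)\cdot\Phi(x^2)
\]
with respect to $\mu\times\mu$. Put $B=\gamma^{-1/2}$. Since $\gamma I\preceq R\preceq\Pi\preceq I$, the quantities $\|A\|$, $\|A^{-1}\|$ and $\|\Phi(x)\|$ are all at most $B$.

We write $a\lesssim b$, or $a\le\tilde O(b)$, if $a\le(\alpha\gamma)^{-C}b$ for an absolute constant $C$. Here $\alpha$ is the anchor mass defined below, and we take $\alpha=1$ where no anchors are assumed. Recovery is always up to a permutation of the topics, and $\epsilon,\delta\in(0,1/2)$.

\subsection*{Relation to Earlier Topic Models}

If paragraphs are standard basis vectors, this is the usual topic model with two-word documents and an arbitrary prior. In the linear model of \citet{bh}, pure paragraphs of topic $j$ satisfy $v_i\cdot x=\one[i=j]$. For such topics $Y$ is linear in $x$, and this is the assumption we remove.

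The model also allows random mismatches. If a $1-p_0$ fraction of documents consists of two unrelated paragraphs from $\mu$, those documents have $w=\pi$, and $\gamma$ is replaced by $p_0\gamma$.

\section{A Polynomial-Time Case: Anchor Paragraphs}\label{sec:faces}

\noindent\textbf{The Setting:}~
For each topic $i$ there is an unknown affine function $q_i$ of norm at most $M$, where $M\ge1$, such that
\[
q_i\ge0\quad\mu\text{-almost surely},\qquad \E_{\mu_i}q_i\le\tau .
\]
For $\tau=0$, this says that topic $i$ lies on a face of the convex hull of the data. The \emph{anchor paragraphs} of topic $j$ form the set
\[
S_j=\{x: q_i(x)\ge1\text{ for all }i\ne j\},
\]
and we assume $\mu_j(S_j)\ge\alpha$. Outside these sets the topics may overlap arbitrarily.

In an anchor-word model, let $q_i$ indicate the anchor words of the topics other than $i$. In the linear model, let $q_i=1-v_i\cdot x$. If topic $i$ lies near a subspace, let $q_i$ be a multiple of the squared distance to that subspace, which is linear in $x\otimes x$.

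\medskip
\noindent\textbf{Algorithm and Results:}~
Phase 1 learns a map $h:\X\to\R^k$ that sends most of $S_j$ close to $a_j$. The remaining phases locate the $a_j$. Given degrees $d_1,d_2\ge1$ and a bandwidth $\rho$, we use the features
\[
\psi(z,x)=\big(z,\ \bar z^{\otimes d_1}\otimes\bar x^{\otimes d_2},\ \chi(z)\big),\qquad z\in\R^k .
\]
Here $\chi$ is a Gaussian feature map, with $\chi(z)\cdot\chi(z')=\exp(-\|z-z'\|^2/\rho^2)$. In this section $d_1=d_2=1$.

\begin{algorithm}[ht]
\caption{\textsc{Generalized Topic Modeling by Iterated CCA}}\label{alg}
\textbf{Input:} Unlabeled documents. Every step uses fresh ones.\\
\textbf{Phase 1:} Let $h_0=0$. For $\ell=0,\dots,N-1$:
\begin{enumerate}
\item Put $\psi_\ell(x)=\psi(h_\ell(x),x)$. Over $m$ documents, let $\hat\Sigma$ be the average of $\psi_\ell(x^1)\psi_\ell(x^1)^\top$, and let $\hat C$ be the symmetrized average of $\psi_\ell(x^1)\psi_\ell(x^2)^\top$.
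\item Find $\hat K$ with $k$ rows that minimizes $\|\hat K^\top\hat K-\hat C\|_F$, by an eigendecomposition of $\hat C$.
\item Let $h_{\ell+1}(x)$ be the projection of $\hat K(\hat\Sigma+\lambda I)^{-1}\psi_\ell(x)$ onto the ball of radius $B$.
\end{enumerate}
Set $h=h_\ell$ for a uniformly random $\ell\in\{0,\dots,N-1\}$.\\
\textbf{Denoising Phase:}
\begin{enumerate}\setcounter{enumi}{3}
\item Draw $O(\log(k/\delta)/(\alpha\gamma))$ paragraphs and take their images under $h$ as candidates.
\item For each candidate $z$, let $g_z(x)=\exp(-\|h(x)-z\|^2/\rho^2)$. Estimate $\E g_z$ within $\alpha\gamma/24$, and keep $z$ if the estimate is at least $\alpha\gamma/8$.
\end{enumerate}
\textbf{Phase 2:}
\begin{enumerate}\setcounter{enumi}{5}
\item Select $\hat A=(\hat a_1,\dots,\hat a_k)$ from the kept points by successive projection (Proposition~\ref{prop:spa}).
\item Let $\hat Y=\hat A^{-1}h$. Compute estimates $\hat\pi$ of $\E\hat Y$ and $\hat m_j$ of $\E g_{\hat a_j}$, accurate to within $\rho$.
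\end{enumerate}
\textbf{Output:} $\hat Y$ and the functions $f_j=\hat\pi_j\,g_{\hat a_j}/\hat m_j$.
\end{algorithm}

\begin{theorem}[Anchor Paragraphs]\label{thm:faces}
There is an absolute constant $C$ such that the following holds whenever $\tau\le(\alpha\gamma)^C\epsilon^2$. Using $\mathrm{poly}(M/(\alpha\gamma\epsilon\delta))$ documents and time, with probability $1-\delta$, Algorithm~\ref{alg} returns $\hat Y$ and functions $f_j:\X\to[0,O(1/(\alpha\gamma))]$ such that, for all $i$ and $j$,
\[
\big|\E_{\mu_i}f_j-\one[i=j]\big|\le\epsilon
\qquad\text{and}\qquad
\E\big[\|\hat Y-e_j\|^2\one_{S_j}\big]\le\epsilon .
\]
\end{theorem}

The $f_j$ act as learned anchor words. For every mixture $w$ we have $|\E[f_j(x)\mid w]-w_j|\le\epsilon$, so averaging $f_j$ over a new document estimates its topic proportions. The function $\hat Y$ classifies individual anchor paragraphs, and hence all paragraphs when $\alpha=1$.

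The theorem follows from three lemmas, proved in Sections~\ref{sec:phase1}--\ref{sec:phase2}. The first makes no assumption about the geometry of the topics.

\begin{lemma}[Phase 1]\label{lem:phase1}
Suppose that both paragraphs have law $\mu$ and documents have density $\Phi(x^1)\cdot\Phi(x^2)$, where $\Phi:\X\to\R^k$ and $\|\Phi\|\le B$. Let $\Psi\ge B$ bound $\|\psi(z,x)\|$ for $\|z\|\le B$. Using $\mathrm{poly}(k\Psi/(\eta\delta))$ documents and time, with probability $1-\delta$, Phase 1 returns $h$ such that, for some orthogonal $O$,
\[
\big\|\E\big[(O\Phi-h)\,\psi(h(x),x)^\top\big]\big\|_F\le\eta .
\]
\end{lemma}

We absorb $O$ into the frame $A$ and put $p=A^{-1}h$. The learner does not know $p$, but each $p_i$ is a linear function of $h$ of norm at most $B$. Call $g(x)=u\cdot\psi(h(x),x)$ a \emph{test} of norm $\|u\|$. For every test,
\begin{equation}\label{eq:cal}
\big\|\E[(Y-p)\,g]\big\|\le B\eta\|u\| .
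\end{equation}
A product of at most $d_1$ affine functions of $h$ and at most $d_2$ affine functions of $x$ is a test. Its norm is at most the product of their norms. In particular $1-\sum_ip_i$ is a test. It also equals $\sum_i(Y_i-p_i)$, so
\begin{equation}\label{eq:sum}
\E\Big(1-\sum_ip_i\Big)^2\lesssim\eta .
\end{equation}

\begin{lemma}[Anchors]\label{lem:anchors}
If \eqref{eq:cal} holds, then $\E[\|p-e_j\|^2\one_{S_j}]\lesssim\tau+M\eta$ for every $j$.
\end{lemma}

\begin{lemma}[Denoising and Phase 2]\label{lem:phase2}
Let $\eta\le\rho\le(\alpha\gamma)^{C_0}$ for a large absolute constant $C_0$, and let $h$ satisfy the conclusion of Lemma~\ref{lem:phase1}. Suppose that there are sets $S_1,\dots,S_k$ with $\mu(S_j)\ge\alpha\gamma$ and $\E[\|h-a_j\|^2\one_{S_j}]\le\alpha\gamma\rho^2/8$. Then with probability $1-\delta$, for all $j$,
\[
\|\hat a_j-a_j\|\lesssim\rho,\qquad \E g_{\hat a_j}\ge\frac{\alpha\gamma}{12},\qquad
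\left\|\frac{\E[Yg_{\hat a_j}]}{\E g_{\hat a_j}}-e_j\right\|\lesssim\rho .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:faces}]
Take $\rho=(\alpha\gamma)^{C_1}\epsilon$ and $\eta=(\alpha\gamma)^C\epsilon^2/M$, where $C_1$ is large and $C$ is large compared with $C_1$. Here $\Psi=O(B)$, so Phase 1 takes polynomial time. Lemma~\ref{lem:anchors} and the bound $\|A\|\le B$ give the hypothesis of Lemma~\ref{lem:phase2}.

Hence $\|\hat A-A\|\lesssim\rho$, and $\|\hat Y-p\|\lesssim\rho$ everywhere. Together with Lemma~\ref{lem:anchors}, this proves the claim about $\hat Y$. Equation~\eqref{eq:cal} with $g=1$ gives $\|\hat\pi-\pi\|\lesssim\rho$. Finally,
\[
\E_{\mu_i}f_j=\frac{\hat\pi_j}{\pi_i}\cdot\frac{\E[Y_ig_{\hat a_j}]}{\E g_{\hat a_j}}\cdot\frac{\E g_{\hat a_j}}{\hat m_j},
\]
which is within $\tilde O(\rho)\le\epsilon$ of $\one[i=j]$. The range of $f_j$ follows from $0\le\hat\pi_j\le2$ and $\hat m_j\ge\alpha\gamma/24$.
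\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase1} --- Phase 1}\label{sec:phase1}

Define $\err(h)=\min_O\E\|O\Phi-h\|^2$, where $O$ ranges over orthogonal matrices. One layer does as well as ridge regression on the unobserved labels $\Phi(x)$.

\begin{claim}\label{claim:layer}
For $m=\mathrm{poly}(k\Psi/(\lambda\delta'))$, with probability $1-\delta'$,
\[
\err(h_{\ell+1})\le\min_W\big\{\E\|\Phi-W\psi_\ell\|^2+\lambda\|W\|_F^2\big\}+\lambda .
\]
\end{claim}

\begin{proof}
Let $K=\E[\Phi\psi_\ell^\top]$ and $\Sigma=\E[\psi_\ell\psi_\ell^\top]$. The minimizer is $W^*=K(\Sigma+\lambda I)^{-1}$. The form of the document density gives
\[
\E\big[\psi_\ell(x^1)\psi_\ell(x^2)^\top\big]=K^\top K .
\]
Both $\hat C$ and $\hat\Sigma$ have mean squared Frobenius error at most $\Psi^4/m$. So with probability $1-\delta'$ both errors are at most $\xi=\Psi^2\sqrt{2/(m\delta')}$.

By the choice of $\hat K$, we have $\|\hat K^\top\hat K-K^\top K\|_F\le2\xi$. This difference has rank at most $2k$. Proposition~\ref{prop:ps} therefore gives an orthogonal $O$ with $\|\hat K-OK\|_F^2\le2\xi\sqrt{2k}$. For $\hat W=\hat K(\hat\Sigma+\lambda I)^{-1}$ it follows that
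\[
\|\hat W-OW^*\|_F\le\frac{(2\xi\sqrt{2k})^{1/2}}{\lambda}+\frac{B\Psi\xi}{\lambda^2}.
\]
Projection onto the ball cannot increase the distance to $O\Phi(x)$. Thus
\[
\err(h_{\ell+1})^{1/2}\le\big(\E\|\Phi-W^*\psi_\ell\|^2\big)^{1/2}+\Psi\|\hat W-OW^*\|_F .
\]
The first term is at most $B$, by comparison with $W=0$. Squaring proves the claim for polynomially large $m$.
\end{proof}

Let $O_\ell$ attain $\err(h_\ell)$, and let $\Gamma_\ell=\E[(O_\ell\Phi-h_\ell)\psi_\ell^\top]$. Then $\|\Gamma_\ell\|_F\le2B\Psi$. The minimum in Claim~\ref{claim:layer} is unchanged if $\Phi$ is replaced by $O_\ell\Phi$. Let $W_0$ extract the first block of $\psi_\ell$, which is $h_\ell$, and consider $W=W_0+\Gamma_\ell/\Psi^2$. We have $\|W\|_F^2\le(\sqrt k+2)^2\le9k$, and
\[
\E\|O_\ell\Phi-W\psi_\ell\|^2
=\err(h_\ell)-\frac{2\|\Gamma_\ell\|_F^2}{\Psi^2}+\frac{\E\|\Gamma_\ell\psi_\ell\|^2}{\Psi^4}
\le\err(h_\ell)-\frac{\|\Gamma_\ell\|_F^2}{\Psi^2}.
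\]
Apply the claim with $\delta'=\delta/(2N)$ to every layer and sum. Since $\err(h_0)\le B^2$,
\[
\frac1N\sum_{\ell<N}\|\Gamma_\ell\|_F^2\le\Psi^2\Big(\frac{B^2}{N}+10k\lambda\Big).
\]
For $N=\lceil4\Psi^4/(\delta\eta^2)\rceil$ and $\lambda=\delta\eta^2/(40k\Psi^2)$, the right side is at most $\delta\eta^2/2$. By Markov's inequality, a random layer has $\|\Gamma_\ell\|_F\le\eta$ with probability at least $1-\delta/2$.

It remains to bound the running time. The operators $\hat\Sigma$, $\hat C$ and $\hat K$ vanish on the orthogonal complement of the $2m$ sampled feature vectors, so a layer can be computed from inner products of features. Evaluating $h_{\ell+1}(x)$ takes one evaluation of $h_\ell(x)$ and $2m$ inner products with stored points. The cost of an evaluation is therefore linear in the depth. \qed

\subsection{Proof of Lemma~\ref{lem:anchors} --- Anchors}

The function $p_iq_i$ is a test of norm at most $BM$, although the learner knows neither factor. Multiply the identity
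\[
p_i^2=Y_i^2-(Y_i-p_i)^2-2(Y_i-p_i)p_i
\]
by $q_i\ge0$ and take expectations. By \eqref{eq:cal},
\[
\E[p_i^2q_i]\le\E[Y_iq_i]+2B^2M\eta\le\pi_i\tau+2B^2M\eta .
\]
Next write $p_j-1=(\sum_ip_i-1)-\sum_{i\ne j}p_i$. On $S_j$ we have $q_i\ge1$ for $i\neq j$, so Cauchy--Schwarz gives
\[
\|p-e_j\|^2\le2k\sum_{i\ne j}p_i^2q_i+2\Big(1-\sum_ip_i\Big)^2 .
\]
Taking expectations and using \eqref{eq:sum} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:phase2} --- Denoising and Phase 2}\label{sec:phase2}

By Markov's inequality, $\|h-a_j\|\le\rho/2$ on a set of mass at least $\alpha\gamma/2$. With probability $1-\delta$, the candidates include the image of a point from each such set, and all estimates are accurate. A candidate $z$ within $\rho/2$ of $a_j$ has $\E g_z\ge\alpha\gamma/(2e)\ge\alpha\gamma/6$, so it is kept.

Conversely, every kept $z$ has $\E g_z\ge\alpha\gamma/12$. Let $Y_z=\E[Yg_z]/\E g_z$, which is a probability vector. Since $g_z$ is a test of norm $1$, and $\|h-z\|g_z\le\rho$ pointwise,
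\[
\|AY_z-z\|\le\frac{\|\E[(\Phi-h)g_z]\|+\E[\|h-z\|g_z]}{\E g_z}\le\frac{24\rho}{\alpha\gamma}.
\]
So all kept points are within $\tilde O(\rho)$ of the convex hull of the $a_j$, and each $a_j$ has a kept point nearby. Proposition~\ref{prop:spa} returns kept points with $\|\hat a_j-a_j\|\lesssim\rho$. Applying the last display to $z=\hat a_j$ and multiplying by $A^{-1}$ gives $\|Y_{\hat a_j}-e_j\|\lesssim\rho$. \qed

\section{Dropping the Linear Constraints}\label{sec:logistic}

\noindent\textbf{The Setting:}~
The topics need no longer lie near faces. We assume instead that each pair $i\ne j$ has an affine function $t=t_{ij}$ of norm at most $M$, where $M\ge2$, of one of two kinds.
\begin{enumerate}
\item \emph{Margin:} $t\ge1$ almost surely under $\mu_i$, and $t\le-1$ almost surely under $\mu_j$.
\item \emph{Logistic:} $Y_i=e^{t}Y_j$ almost surely under $\mu$.
\end{enumerate}
The first kind covers multiclass linear classifiers with a margin. The second covers multinomial logistic models. Equivalently, it covers topics from one exponential family with bounded sufficient statistics and an arbitrary unknown base measure, such as Ising models at any temperature.

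\medskip
\noindent\textbf{Algorithm and Results:}~
We run Algorithm~\ref{alg} with polylogarithmic degrees $d_1$ and $d_2$.

\begin{theorem}[Margin and Logistic Topics]\label{thm:logistic}
Using $\mathrm{poly}(1/\delta)\,(\gamma\epsilon)^{-O(\log^4M)}$ documents and time, with probability $1-\delta$, Phase 1 returns $h$ such that $\E\|h-AY\|\le\epsilon$ for some frame $A$.

Suppose in addition that $\mu_j\{Y_j\ge1-(\alpha\gamma)^C\epsilon\}\ge\alpha$ for all $j$, where $C$ is an absolute constant. Then using $\mathrm{poly}(1/\delta)\,(\alpha\gamma\epsilon)^{-O(\log^4M)}$ documents and time, with probability $1-\delta$, Algorithm~\ref{alg} returns $\hat Y$ with $\E\|\hat Y-Y\|\le\epsilon$, and functions $f_j$ as in Theorem~\ref{thm:faces}.

If all pairs have a margin, the additional assumption holds with $\alpha=1$, and $\log^4M$ improves to $\log^2M$.
\end{theorem}

Some additional assumption is needed to determine $A$, because even two-word documents do not identify topics that have no anchors. The proof has two steps. We first show that for each pair of topics and most paragraphs, either $p$ nearly rules out one of the two or it has nearly the right odds between them. Calibration then shows that $p$ seldom rules out a topic wrongly. Throughout, $b=B^2$, so that $|p_i|\le b$, and $L=\lceil\log_2(2M+2)\rceil$.

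\begin{lemma}[Odds]\label{lem:odds}
Let $T\ge4\ln(2b)$ be an integer. There are $d_1,d_2,\eta$, with $\Psi$ and $1/\eta$ at most $e^{O(TL^4)}$, for which \eqref{eq:cal} implies
\[
\E\big|p_ip_j(p_iY_j-p_jY_i)\big|\lesssim e^{-T/4}\qquad\text{for all }i,j .
\]
If all pairs have a margin, $L^4$ can be replaced by $L^2$.
\end{lemma}

\begin{lemma}[From Odds to Posteriors]\label{lem:post}
Let $Y\in\R^k$ be a probability vector, let $p\in[-b,b]^k$, and put
\[
\nu=\Big|1-\sum_ip_i\Big|+\max_{i,j}\big|p_ip_j(p_iY_j-p_jY_i)\big| .
\]
Then $\|Y-p\|_1\le4k^2(1+kb)\;p\cdot(p-Y)+\tilde O(\sqrt\nu)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
We may assume $\eta\le e^{-T}$. Equation~\eqref{eq:cal} gives $|\E[p\cdot(p-Y)]|\lesssim\eta$. Lemma~\ref{lem:odds} and \eqref{eq:sum} give $\E\nu\lesssim e^{-T/4}$. Taking expectations in Lemma~\ref{lem:post} yields $\E\|Y-p\|_1\lesssim e^{-T/8}$. The first claim follows from Lemma~\ref{lem:phase1} with $T=O(\log(1/(\gamma\epsilon)))$.

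For the second claim, take $\rho=(\alpha\gamma)^{C_1}\epsilon$ as before. Let $\tau=(\alpha\gamma)^C\epsilon$ and $S_j=\{Y_j\ge1-\tau\}$. Then
\[
\E\big[\|h-a_j\|^2\one_{S_j}\big]\le4B\,\E\|h-AY\|+8B^2\tau^2 .
\]
For large $C$ and a suitable $T=O(\log(1/(\alpha\gamma\epsilon)))$, Lemma~\ref{lem:phase2} applies. As in the proof of Theorem~\ref{thm:faces}, we obtain $\|\hat Y-p\|\lesssim\rho$ and the guarantee for the $f_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:odds} --- Odds}

In each of a few ranges of $t$, the posterior approximately satisfies a linear constraint with low-degree coefficients. We select these ranges by \emph{ratios} of low-degree polynomials. The denominators vary too much in size for the argument of Lemma~\ref{lem:anchors}. The next claim deals with this by passing to a high moment.

\begin{claim}\label{claim:product}
Let $D_\ell(y,x)$ and $\omega_\ell(x)\ge0$ be bounded functions, for at most three indices $\ell$, and suppose that $\omega=\sum_\ell\omega_\ell$ takes values in $[1,\Omega]$. Let $s=\prod_\ell D_\ell(p,x)$, and let $s_\ell$ be this product without its $\ell$th factor. Suppose that for some $\sigma>0$, some integer $J\geq1$, and all $\ell$,
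\begin{align}
|D_\ell(Y,x)\,s_\ell|\,\omega_\ell&\le\sigma\omega\quad\text{almost surely},\label{eq:i}\\
\big|\E\big[(D_\ell(Y,x)-D_\ell(p,x))\,s_\ell\,s^{2J-1}\omega_\ell\big]\big|&\le\sigma^{2J}.\label{eq:ii}
\end{align}
Then $\E|s|\le12\,\sigma\,\Omega^{1/(2J)}$.
\end{claim}

\begin{proof}
Write $s^{2J}\omega_\ell=D_\ell(p,x)\,s_\ell\,s^{2J-1}\omega_\ell$. Apply \eqref{eq:ii}, then \eqref{eq:i}, and sum over $\ell$ to get
\[
\E[s^{2J}\omega]\le3\sigma\,\E[|s|^{2J-1}\omega]+3\sigma^{2J}.
\]
Considering whether or not $|s|\ge6\sigma$ shows that $3\sigma|s|^{2J-1}\le\frac12s^{2J}+\frac12(6\sigma)^{2J}$. Hence
\[
\E s^{2J}\le\E[s^{2J}\omega]\le(6\sigma)^{2J}\Omega+6\sigma^{2J}\le2(6\sigma)^{2J}\Omega ,
\]
and Jensen's inequality finishes the proof.
\end{proof}

For an integer $a\ge1$, we use the Newman-type polynomial
\[
P(u)=\prod_{r=0}^{L}\big(1+2^{-r}u\big)^{2a}.
\]
It is nonnegative, and $Q(u)=P(u)+P(-u)\ge1$. If $1\le u\le2^L$, then every ratio $|1-2^{-r}u|/(1+2^{-r}u)$ is at most $1$, and one of them is at most $1/3$. Therefore
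\begin{equation}\label{eq:newman}
P(u)\le9^{-a}Q(u)\qquad\text{for }-2^L\le u\le-1 .
\end{equation}
If $u$ is an affine function of $x$ of norm at most $2^L$, then $P(u)$ has degree $O(aL)$. Its values, and its norm as a test, are at most $e^{O(aL^2)}$. Now fix a pair $i\ne j$, and note that $|t|\le2M$.

\medskip\noindent\emph{Margin pairs.}
Take $a=T$. Let $D_1=y_j$ with $\omega_1=P(t)$, and let $D_2=y_i$ with $\omega_2=P(-t)$. Almost surely, $Y_j>0$ implies $t\le-1$ and $Y_i>0$ implies $t\ge1$. So \eqref{eq:newman} gives \eqref{eq:i} with $\sigma=b\,9^{-T}$. Since $\Omega=e^{O(TL^2)}$, some $J=O(L^2)$ satisfies $\Omega^{1/(2J)}\le e^{T/4}$.

The tests needed in \eqref{eq:ii} have degree $O(J)$ in $h$, degree $O(TL)$ in $x$, and norm $e^{O(TL^2)}$. Hence \eqref{eq:cal} implies \eqref{eq:ii}, with $\Psi$ and $1/\eta$ at most $e^{O(TL^2)}$. The claim gives $\E|p_ip_j|\lesssim e^{-T/4}$. This suffices, because $|p_iY_j-p_jY_i|\le b$.

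\medskip\noindent\emph{Logistic pairs.}
Let $F(t)$ be the Taylor polynomial of $e^{t/2}$ of degree $40T$, and let $G(t)=(t/(12T))^T$. We use the following facts.
\begin{enumerate}
\item $|F(t)|$ and $|G(t)|$ are at most $e^{|t|/2}$. For $|t|\le2M$, they are also at most some $H=M^{O(T)}$.
\item For $|t|\le12T$, we have $|F(t)-e^{t/2}|\le e^{6T}(6e/40)^{40T}\le e^{-T}$.
\item $|G(t)|\le4^{-T}$ for $|t|\le3T$, and $|G(t)|\ge1$ for $|t|\ge12T$.
\end{enumerate}
Choose $a=O(TL)$ with $9^{-a}H\le e^{-T}$. Put $u_\pm=\pm t/T-2$, and define
\[
\omega_1=P(u_+)Q(u_-),\qquad\omega_2=P(-u_+)P(u_-),\qquad\omega_3=P(-u_+)P(-u_-).
\]
Their sum is $\omega=Q(u_+)Q(u_-)$. By \eqref{eq:newman}, we have $\omega_\ell\le9^{-a}\omega$ in each of these cases: $\ell=1$ and $t\le T$; $\ell=2$ and $t\ge-T$; $\ell=3$ and $|t|\ge3T$.

Let $D_1=y_j$ and $D_2=y_i$. We apply Claim~\ref{claim:product} twice, first with $D_3=y_iF(-t)-y_jF(t)$ and then with $D_3=G(t)$. Both times, \eqref{eq:i} holds with $\sigma=2b^2e^{-T/2}$. In the three cases just listed, this follows from $|D_\ell(Y,x)s_\ell|\le2b^2H$. The remaining cases are as follows.
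\begin{enumerate}
\item If $\ell=1$ and $t>T$, then $Y_j\le e^{-t}$ and $|s_1|\le2b^2e^{t/2}$.
\item If $\ell=2$ and $t<-T$, then $Y_i\le e^{t}$ and $|s_2|\le2b^2e^{-t/2}$.
\item If $\ell=3$ and $|t|<3T$, then $|s_3|\le b^2$ and $|D_3(Y,x)|\le e^{-T}$. For the first choice of $D_3$, this uses $Y_ie^{-t/2}=Y_je^{t/2}$.
\end{enumerate}
Since $\Omega=e^{O(TL^3)}$, some $J=O(L^3)$ satisfies $\Omega^{1/(2J)}\le e^{T/4}$. Each $D_\ell$ is affine in $y$, so the expectation in \eqref{eq:ii} is a sum of at most two terms controlled by \eqref{eq:cal}. The tests have degree $O(J)$ in $h$, degree $O(JT)$ in $x$, and norm at most $(bM^T)^{O(J)}e^{O(TL^3)}=e^{O(TL^4)}$. So \eqref{eq:ii} holds with $\Psi$ and $1/\eta$ at most $e^{O(TL^4)}$. We conclude that
\[
\E\big|p_ip_j\big(p_iF(-t)-p_jF(t)\big)\big|\lesssim e^{-T/4}
\qquad\text{and}\qquad
\E|p_ip_jG(t)|\lesssim e^{-T/4}.
\]
Finally, $p_iY_j-p_jY_i=\sqrt{Y_iY_j}\,(p_ie^{-t/2}-p_je^{t/2})$. If $|t|\le12T$, its absolute value is at most $|p_iF(-t)-p_jF(t)|+2be^{-T}$. Otherwise it is at most $b\le b|G(t)|$. The lemma follows. \qed

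\subsection{Proof of Lemma~\ref{lem:post} --- From Odds to Posteriors}

If $\nu>1/2$, the error term dominates the other terms, so assume $\nu\le1/2$. The largest coordinate $p_j$ is then at least $1/(2k)$. Put $c=Y_j/p_j\in[0,2k]$. Dividing the bound on $|p_ip_j(p_iY_j-p_jY_i)|$ by $p_j^2$ gives
\[
|p_i(Y_i-cp_i)|\le4k^2\nu\qquad\text{for all }i .
\]
One of the two factors is at most $2k\sqrt\nu$ in absolute value. Since $Y_i\ge0$, in either case $Y_i-cp_i\ge-4k^2\sqrt\nu$. Also, $\sum_i(Y_i-cp_i)$ is within $2k\nu$ of $1-c$. Therefore
\[
\|Y-cp\|_1\le1-c+\tilde O(\sqrt\nu),
\]
and in particular $|1-c|\le1-c+\tilde O(\sqrt\nu)$. It follows that
\[
p\cdot(p-Y)=(1-c)\|p\|^2-p\cdot(Y-cp)\ge\frac{|1-c|}{4k^2}-\tilde O(\sqrt\nu).
\]
To finish, combine this with
\[
\|Y-p\|_1\le\|Y-cp\|_1+kb|1-c|\le(1+kb)|1-c|+\tilde O(\sqrt\nu).
\]
\qed

\section{Applications, Extensions, and Open Problems}

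\subsection{Subspaces and Mixed Regression}

The algebraic method for clustering $k$ subspaces of $\R^n$ fits a polynomial of degree $k$ and takes time $n^{O(k)}$ \citep{vms05}. With pairs of points, the problem becomes polynomial even for $k$ hyperplanes.

\begin{corollary}\label{cor:subspaces}
Let $\mu_i$ be supported on the unit ball of a subspace $V_i\subseteq\R^n$, with no mass on any proper subspace of $V_i$. Suppose that an $\alpha$ fraction of each $\mu_j$ is at distance at least $\Delta$ from all the other subspaces. Then $V_1,\dots,V_k$ can be recovered exactly, with probability $1-\delta$, in time $\mathrm{poly}(n/(\alpha\gamma\Delta\delta))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:faces} to the features $x\otimes x$, with $q_i=\mathrm{dist}(x,V_i)^2/\Delta^2$, $M=\sqrt n/\Delta^2$ and $\tau=0$. Accept fresh points with probability proportional to $f_j$. The acceptance rate is $\Omega(\alpha\gamma^2)$, and an accepted point comes from a topic other than $j$ with probability $O(\epsilon/\gamma)$. For polynomially small $\epsilon$, the first $n$ accepted points all come from topic $j$ with high probability. They then span $V_j$ almost surely.
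\end{proof}

In mixed linear regression, a \emph{task} picks component $i$ with probability $\pi_i\ge\gamma$. It supplies independent examples $(u,y)$ with $y=\beta_i\cdot u+\xi$. The covariate $u\in\R^n$ has an unknown isotropic distribution that may depend on $i$. The noise $\xi$ is independent and centered, with variance at most $\sigma^2$. Assume that $\|\beta_i\|\le1$, and that $\|\beta_i-\beta_j\|\ge s$ for $i\ne j$.

The polynomial-time algorithms of \citet{kong20} and \citet{jain} need some tasks with about $\sqrt k$ examples, although they tolerate more noise than we do. Results for smaller tasks use Gaussian or similarly structured higher moments of the covariates \citep{kong20b,dk20,dk24}.

\begin{corollary}
Suppose that $\sigma\le\gamma^Cs\epsilon$ for a large constant $C$. If the covariates are log-concave, then tasks with two examples suffice to estimate every $\beta_i$ within $\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n/(\gamma s\epsilon\delta))$. If the covariates only have fourth moments bounded by a constant $\kappa$ in every direction, the same holds with $O(\log k)$ examples per task and constants depending on $\kappa$.
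\end{corollary}

\begin{proof}
Let a paragraph consist of $r$ examples $z_\ell=(u_\ell,y_\ell)$, where $r=1$ in the first case and $r=\lceil4\kappa\ln4k\rceil$ in the second. Put $\Delta=s/(16k)$. Under component $j$, for each $i\ne j$, some example has $|(\beta_i-\beta_j)\cdot u_\ell|\ge2\Delta$ with probability at least $1-1/(4k)$. In the first case this holds because an isotropic log-concave density on $\R$ is at most $1$ \citep{lv07}. In the second it follows from the Paley--Zygmund inequality.

With $n_0=8r(n+2)$, define
\[
x=\frac{\sum_\ell z_\ell\otimes z_\ell}{\max(n_0,\sum_\ell\|z_\ell\|^2)},\qquad
q_i(x)=\frac{n_0}{\Delta^2}\;x\cdot(\beta_i,-1)^{\otimes2}.
\]
Then $q_i\ge0$, and we may take $M=2n_0/\Delta^2$ and $\tau=r\sigma^2/\Delta^2$. By Markov's inequality, the events $\sum_\ell\|z_\ell\|^2>n_0$ and $\max_\ell|\xi_\ell|>\Delta$ each have probability at most $1/8$. So Theorem~\ref{thm:faces} applies with $\alpha=1/2$ and accuracy $\gamma\epsilon/10$.

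Let $(u,y)$ be an example in the first paragraph. The vector $\E[yu\,f_j(x^2)]/\E f_j$ is the average of the $\beta_i$ with weights proportional to $\pi_i\E_{\mu_i}f_j$, so it is within $\epsilon/2$ of $\beta_j$. Since $\E\|yu\|^2=O(n)$, polynomially many tasks suffice to estimate it.
\end{proof}

\subsection{A Lower Bound for Fixed Kernels}\label{sec:lower}

Theorem~\ref{thm:faces} cannot be obtained by running a linear method with a better kernel. Fix $I\subseteq[n]$ of size $k-1$. For $i=0,\dots,k-1$, let topic $i$ be uniform on $\{z\in\{0,1\}^n:\sum_{\ell\in I}z_\ell=i\}$. Take $x=\bar z^{\otimes2}/(n+1)$ and $q_i=(\sum_{\ell\in I}z_\ell-i)^2$. Then the theorem applies with $\alpha=1$, $\tau=0$ and $M=O(nk^2)$.

\begin{theorem}
For every map $\phi$ from $\{0,1\}^n$ to the unit ball of a Hilbert space, there is a set $I$ with the following property. If $|\E_{\mu_j}[v_i\cdot\phi]-\one[i=j]|\le1/(2k)$ for all $i$ and $j$, then $\max_i\|v_i\|\ge\frac1{2k}\binom n{k-1}^{1/2}$.
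\end{theorem}

\begin{proof}
By Parseval's identity, some $I$ of size $k-1$ has a Fourier coefficient with $\|\hat\phi(I)\|^2\le\binom n{k-1}^{-1}$. This coefficient equals $\sum_j(-1)^jc_j\E_{\mu_j}\phi$, where the weights $c_j=\binom{k-1}j2^{1-k}$ sum to $1$. Let $v=\sum_i(-1)^iv_i$. Then $(-1)^j\E_{\mu_j}[v\cdot\phi]\ge1/2$ for every $j$, so $v\cdot\hat\phi(I)\ge1/2$. Cauchy--Schwarz gives the bound.
\end{proof}

\subsection{Correlated Paragraphs}\label{sec:correlated}

Now let each document have a single topic, with $\pi_i\ge\gamma$, and allow its paragraphs to share more than that topic. Assume that both paragraphs have law $\mu$, and that documents have density $\Phi(x^1)\cdot\Phi(x^2)$ for some $\Phi:\X\to\R^r$ with $\|\Phi\|\le B$. For example, both paragraphs may be drawn from one of $r$ overlapping subtopics, each of probability at least $B^{-2}$.

As in \citet{bh}, a topic must not split into parts that never occur together. We assume that $\E[g(x^1)g(x^2)]\le(1-\zeta)\E g^2$ whenever $g$ has mean zero on every topic.

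\begin{theorem}
Suppose also that the topics satisfy the assumptions on the $q_i$ from Section~\ref{sec:faces}, with $\alpha=1$ and $\tau=0$. Then a paragraph classifier of error $\epsilon$ can be learned, with probability $1-\delta$, in time $\mathrm{poly}(rBM/(\gamma\zeta\epsilon\delta))$.
\end{theorem}

\begin{proof}
Here $Y$ is the indicator vector of the topic. Run Phase 1 with $r$ rows, and absorb $O$ into $\Phi$. We write $\approx$ for equality up to an error of $\mathrm{poly}(BM/\gamma)\sqrt\eta$.

Let $u_i=\E[\Phi Y_i]/\sqrt{\pi_i}$. Since the two paragraphs share a topic, the $u_i$ are orthonormal and $Y_i=\sqrt{\pi_i}\,u_i\cdot\Phi$. Put $p_i=\sqrt{\pi_i}\,u_i\cdot h$. Then \eqref{eq:cal} holds, and the proof of Lemma~\ref{lem:anchors} gives $p\approx Y$ in $L^2(\mu)$.

Let $\Lambda=\E[\Phi\Phi^\top]$ and $\Sigma=\E[hh^\top]$. Lemma~\ref{lem:phase1} gives $\|\E[\Phi h^\top]-\Sigma\|\le\eta$. Hence $\Sigma u_i\approx\E[\Phi p_i]/\sqrt{\pi_i}\approx u_i$. Expanding $\E[(\Phi-h)(\Phi-h)^\top]\succeq0$ also gives $\Sigma\preceq\Lambda+2\eta I$.

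For a unit vector $u$ orthogonal to all the $u_i$, the function $g=u\cdot\Phi$ has mean zero on every topic. Thus
\[
(u^\top\Lambda u)^2\le\|\Lambda u\|^2=\E[g(x^1)g(x^2)]\le(1-\zeta)\,u^\top\Lambda u ,
\]
so $u^\top\Sigma u\le1-\zeta+2\eta$. By Proposition~\ref{prop:dk}, for polynomially small $\eta$, the top $k$ eigenvectors of an accurate estimate of $\Sigma$ span nearly the same space as the $u_i$.

Projecting $h$ onto this space approximates $\sum_iY_iu_i/\sqrt{\pi_i}$ in $L^2(\mu)$ to any inverse-polynomial accuracy. The $k$ points $u_i/\sqrt{\pi_i}$ are at least $\sqrt2$ apart. With high probability, a sample of $O(\log(k/\delta)/\gamma)$ paragraphs contains every topic, and each of its projections is within $1/10$ of the correct point. Cluster this sample by single linkage at distance $1/2$, and classify new paragraphs by their nearest neighbor.
\end{proof}

\subsection{Open Problems}

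We do not know whether Theorem~\ref{thm:logistic} can be made polynomial in both $k$ and $M$. The leakage $\tau$ in Theorem~\ref{thm:faces} must be polynomially small, so mixed regression with constant noise and very small tasks is not covered. It also remains open to combine mixed documents with correlated paragraphs, and to allow correlation of more than polynomial rank.

\begin{thebibliography}{99}\small
\bibitem[Anandkumar et~al.(2014)]{aghkt14} A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade, and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 2014.
\bibitem[Arora et~al.(2012)]{agm} S.~Arora, R.~Ge, and A.~Moitra. Learning topic models: going beyond SVD. \emph{FOCS}, 2012.
\bibitem[Balcan and Blum(2010)]{bb10} M.-F. Balcan and A.~Blum. A discriminative model for semi-supervised learning. \emph{JACM}, 2010.
\bibitem[Blum and Haghtalab(2016)]{bh} A.~Blum and N.~Haghtalab. Generalized topic modeling. arXiv:1611.01259, 2016.
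\bibitem[Blum and Mansour(2017)]{bm17} A.~Blum and Y.~Mansour. Efficient co-training of linear separators under weak dependence. \emph{COLT}, 2017.
\bibitem[Blum and Mitchell(1998)]{bm98} A.~Blum and T.~Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.
\bibitem[Chaudhuri et~al.(2009)]{ckls09} K.~Chaudhuri, S.~Kakade, K.~Livescu, and K.~Sridharan. Multi-view clustering via canonical correlation analysis. \emph{ICML}, 2009.
\bibitem[Davis and Kahan(1970)]{dk70} C.~Davis and W.~Kahan. The rotation of eigenvectors by a perturbation III. \emph{SIAM J. Numer. Anal.}, 1970.
\bibitem[Diakonikolas and Kane(2020)]{dk20} I.~Diakonikolas and D.~Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020.
\bibitem[Diakonikolas and Kane(2024)]{dk24} I.~Diakonikolas and D.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv, 2024.
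\bibitem[Gillis and Vavasis(2014)]{gv14} N.~Gillis and S.~Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE TPAMI}, 2014.
\bibitem[Gopalan et~al.(2022)]{gksz22} P.~Gopalan, M.~Kim, M.~Singhal, and S.~Zhao. Low-degree multicalibration. \emph{COLT}, 2022.
\bibitem[HaoChen et~al.(2021)]{hwgm21} J.~HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem[Jain et~al.(2023)]{jain} A.~Jain, R.~Sen, W.~Kong, A.~Das, and A.~Orlitsky. Linear regression using heterogeneous data batches. arXiv, 2023.
\bibitem[Kong et~al.(2020a)]{kong20} W.~Kong, R.~Somani, Z.~Song, S.~Kakade, and S.~Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
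\bibitem[Kong et~al.(2020b)]{kong20b} W.~Kong, R.~Somani, S.~Kakade, and S.~Oh. Robust meta-learning for mixed linear regression with small batches. \emph{NeurIPS}, 2020.
\bibitem[Livni et~al.(2013)]{lss13} R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. An algorithm for training polynomial networks. arXiv, 2013.
\bibitem[Lov\'asz and Vempala(2007)]{lv07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[Newman(1964)]{newman} D.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 1964.
\bibitem[Powers and St{\o}rmer(1970)]{ps70} R.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 1970.
\bibitem[Ritchie et~al.(2020)]{rvs20} A.~Ritchie, R.~Vandermeulen, and C.~Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. \emph{NeurIPS}, 2020.
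\bibitem[Song et~al.(2014)]{sadx14} L.~Song, A.~Anandkumar, B.~Dai, and B.~Xie. Nonparametric estimation of multi-view latent variable models. \emph{ICML}, 2014.
\bibitem[Tosh et~al.(2021)]{tkh21} C.~Tosh, A.~Krishnamurthy, and D.~Hsu. Contrastive estimation reveals topic posterior information to linear models. \emph{JMLR}, 2021.
\bibitem[Vandermeulen and Scott(2019)]{vs19} R.~Vandermeulen and C.~Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 2019.
\bibitem[Vidal et~al.(2005)]{vms05} R.~Vidal, Y.~Ma, and S.~Sastry. Generalized principal component analysis. \emph{IEEE TPAMI}, 2005.
\end{thebibliography}

\appendix
\section{Technical Matrix Lemmas}

\begin{prop}[\citealp{gv14}]\label{prop:spa}
Let $A$ have $k$ linearly independent columns, least singular value $\sigma$, and condition number $\kappa$. Suppose that every point of a finite set is within $\nu$ of the convex hull of the columns, and that every column is within $\nu$ of a point of the set. Successive projection repeatedly selects the point farthest from the span of those already selected. If $\nu\le c\sigma/(\sqrt k\kappa^2)$ for a small absolute constant $c$, then the first $k$ selected points are within $O(\kappa^2\nu)$ of the $k$ columns, up to a permutation.
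\end{prop}

\begin{prop}\label{prop:ps}
If $K$ and $\hat K$ each have $k$ rows, then $\min_O\|\hat K-OK\|_F^2\le\|\hat K^\top\hat K-K^\top K\|_*$. Here $O$ is orthogonal and $\|\cdot\|_*$ is the trace norm.
\end{prop}

\begin{proof}
Put $U=(\hat K^\top\hat K)^{1/2}$ and $V=(K^\top K)^{1/2}$. The minimum equals $\|U\|_F^2+\|V\|_F^2-2\|\hat KK^\top\|_*$. Polar decomposition gives $\|\hat KK^\top\|_*=\|UV\|_*\ge\mathrm{tr}(UV)$, so the minimum is at most $\|U-V\|_F^2$. For positive semidefinite $U$ and $V$, this is at most $\|U^2-V^2\|_*$ \citep{ps70}.
\end{proof}

\begin{prop}[\citealp{dk70}]\label{prop:dk}
Let $S$ and $S'$ be symmetric matrices, and suppose that the $k$th and $(k+1)$st largest eigenvalues of $S$ differ by at least $\zeta$. Then the projections onto their top $k$ eigenvectors differ by $O(\|S-S'\|/\zeta)$ in spectral norm.
\end{prop}

\end{document}
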